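# The Exact Impact of Model Size on Differentially Private Gaussian Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Under differential privacy (DP), a larger model can classify worse than a smaller one. Shen, Wang, Sun and Shen studied this effect in a Gaussian model, where they bounded from above the error of one classifier under one mechanism. We determine the asymptotic minimax error over all private mechanisms and all classifiers, including the constants. Let $n$ be the sample size, $p$ the dimension and $r$ the signal strength.

For central $(\varepsilon,\delta)$-DP with polynomially small $\delta=o(1/n)$ and $p\gg n\log^3n$, the error is $\Phi(-c(\varepsilon)nr^2/p)+o(1)$ for an explicit $c(\varepsilon)$. A new polynomial-time algorithm attains it. At equal accuracy, this algorithm tolerates a dimension larger than the Gaussian mechanism does by a factor of order $\sqrt{\log(1/\delta)}$. We also find the exact error under fully interactive local DP.

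## 1. Introduction

Classifiers are often trained on sensitive records, and DP is the standard way to limit what they reveal. Its cost depends on the size of the model. Shen, Wang, Sun and Shen [1] observed that ResNet50 generalizes worse than ResNet18 under DP-SGD, and they sought an explanation in a two-class Gaussian model.

Their main theorem concerns linear discriminant analysis after Gaussian noise of variance $\omega^2$ is added to every record. If $\log p=o(n)$ and $n=o(p)$, it bounds the error from above by

$$\Phi\left(-\frac{(1+o_P(1))\,\Gamma}{2\sqrt{4p/n+\Gamma}}\right),\qquad \Gamma=\sum_{j=1}^p\frac{\alpha_j^2}{\sigma_j^2+\omega^2},\tag{1}$$

where $\alpha$ is the difference of the class means and $\sigma_j^2$ are the feature variances. At their noise level, (1) tends to $1/2$. This does not show that the error itself tends to $1/2$, and it leaves open what other mechanisms can do. We therefore ask:

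> *What is the smallest error that any private classifier can have in dimension $p$?*

### 1.1 Our Contributions

- **Exact error under central DP.** We prove that the minimax error is $\Phi(-c(\varepsilon)nr^2/p)+o(1)$. The lower bound needs only $\delta=o(1/n)$ and covers nonlinear classifiers. For polynomially small $\delta$, the upper bound holds in the regime $n=o(p)$ of [1], up to logarithmic factors in that condition.
- **Exact error under local DP.** When each record is protected by its owner, as in [1], we find the minimax error over all interactive protocols. One round of messages attains it.
- **An optimal algorithm.** We release a random combination of the records, plus Gaussian noise whose covariance complements that of the data. The leading-order accuracy does not depend on $\delta$.

### 1.2 Related Works

**High-dimensional classification:** Fan and Fan [2] analyzed noise accumulation without privacy, and (1) has the form of their bound. We use the Gaussian model of Schmidt et al. [3], which [1] takes as its starting point.

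**Central DP:** Fingerprinting arguments [4, 5, 6] and the estimators in [5, 6, 7] determine the cost of private Gaussian mean estimation up to constant or logarithmic factors. Our lower bound sharpens the fingerprinting argument. Three recent works on constants are closest to ours.

- Chen, Ding, Majid and McKelvie [8] obtain the optimal constant in the *non-private* term of the estimation error. Their privacy term is given up to logarithmic factors.
- Dwork, Tankala and Zhang [9] compute the exact error of *particular* private algorithms when $p$ is proportional to $n$.
- Wei, Bienstock and Polychroniadou [10] show that in high dimension Gaussian noise is optimal among *data-independent additive* noises. Our noise depends on the data, and it does better on Gaussian samples.

To our knowledge, the optimal constant in the privacy term was not known for this problem.

**Local DP:** Optimal orders for mean estimation, including interactive protocols, appear in [11, 12]. We follow Barnes, Chen and Özgür [12] in bounding the trace of the Fisher information. Kalinin and Steinberger [13] find the exact constant for a one-dimensional Gaussian mean at small $\varepsilon$. Asi, Feldman and Talwar [14] identify the optimal non-interactive unbiased protocol for averaging unit vectors, and our local upper bound uses their randomizer PrivUnitG. The new part is the matching lower bound, which allows $\delta>0$, full interaction and arbitrary classifiers.

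**Algorithmic tools:** Our central algorithm borrows the two-level Gaussian density of [14], propose-test-release [15], and the alternating-path property of greedy matching [16]. Stable filtering of records appears in [17, 18]. Random combinations of records are used for private sampling in [19].

### 1.3 Outline of The Paper

Section 2 fixes the model and notation. Section 3 states the two error formulas and the algorithm, and Section 4 lists what remains open. All proofs are in the appendix.

## 2. Basic Definitions

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\gamma$ for the standard Gaussian measure in any dimension. Norms are Euclidean or operator norms. Outputs take values in standard Borel spaces.

Throughout, $\varepsilon>0$ is fixed and $n,p\to\infty$, while $r>0$ and $\delta\in[0,1)$ may vary with them. Constants $C$ depend only on $\varepsilon$.

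**Definition 1 (Gaussian model [3]).** A record is a pair $(x,y)$, where $y$ is uniform on $\{-1,1\}$ and $x\mid y\sim\mathcal N(y\theta,I_p)$. The parameter lies in
$$\Theta_r=\{\theta\in\mathbb R^p:r\le\|\theta\|\le2r\}.$$
For a dataset $D$ of $n$ independent records, we write $w_i=y_ix_i=\theta+Z_i$. The $Z_i$ are standard Gaussian and independent of the labels.

This is the case $\mu_1=-\mu_2$, $\Sigma=I_p$ of the model in [1], so our lower bounds also apply to that larger model. Two Gaussian classes with known midpoint and known common covariance reduce to it by an affine map.

**Definition 2 (Central DP).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$P(\mathcal M(D)\in A)\le e^\varepsilon P(\mathcal M(D')\in A)+\delta\tag{2}$$
for every event $A$, whenever one of $D,D'$ is obtained from the other by deleting one record.

**Definition 3 (Local DP).** Each of $n$ users holds one record and private coins. The transcript starts with public coins. In each of finitely many rounds, the transcript selects a user, who appends a message computed from the transcript and that user's record and coins. Users may speak repeatedly. The protocol is $(\varepsilon,\delta)$-locally private if the final transcript satisfies (2) whenever one record is replaced by another.

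**Definition 4 (Classification error).** For a classifier $h$ and a fresh record, let $\mathbf W(h,\theta)=P(h(x)\ne y)$. Define
$$\mathbf W_{\rm cen}=\inf\ \sup_{\theta\in\Theta_r}\mathbb E\,\mathbf W(\hat h,\theta),$$
where the infimum is over classifiers $\hat h$ computed from the output of an $(\varepsilon,\delta)$-DP algorithm. Define $\mathbf W_{\rm loc}$ in the same way for locally private transcripts.

The classifier $\operatorname{sign}\langle u,x\rangle$ has error $\Phi(-\langle u,\theta\rangle/\|u\|)$. We call $\langle u,\theta\rangle/\|u\|$ its *margin*.

**Definition 5 (Privacy constants).** Let $\tau=\Phi^{-1}\big(e^\varepsilon/(1+e^\varepsilon)\big)$. Put $f_\varepsilon(z)=e^{\varepsilon}$ for $z>\tau$, and $f_\varepsilon(z)=e^{-\varepsilon}$ otherwise. Then $f_\varepsilon\phi$ is a probability density, and its mean is
$$c(\varepsilon)=(e^\varepsilon-e^{-\varepsilon})\,\phi(\tau).$$
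Let $\kappa=\kappa(\varepsilon)>0$ be the unique solution of
$$e^\varepsilon\,\mathbb E(T-\kappa)_+=\mathbb E(\kappa-T)_+,\qquad T\sim\mathcal N(0,1).\tag{3}$$

For example, $c(1)\approx0.776$ and $\kappa(1)\approx0.397$.

## 3. Theoretical Results

We first give the minimax error in the two privacy models, and then the algorithm that attains the central one. Put
$$t=nr^2/p,\qquad L=\log(1/\delta).$$

### 3.1 Impact of High Dimension Under Central DP

**Theorem 6.** *Suppose $\delta=o(1/n)$.*

*(a) With no condition relating $n$, $p$ and $r$, we have $\mathbf W_{\rm cen}\ge\Phi(-c(\varepsilon)t)-o(1)$.*

*(b) If also $L=o(\sqrt n)$ and $nL^2\log n=o(p)$, then*
$$\mathbf W_{\rm cen}=\Phi\left(-c(\varepsilon)\,\frac{nr^2}{p}\right)+o(1),\tag{4}$$
*and a linear classifier computed in polynomial time attains this error.*

**Remark 1.** When $p\gg nr^2$, no private classifier does asymptotically better than random guessing. This is the conclusion sought in [1]. Without privacy and with $r\ge1$, the corresponding threshold is $nr^4$.

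The Gaussian mechanism releases $\sum_iw_i/\|w_i\|+\mathcal N(0,\omega^2I_p)$, with $\omega$ of order $\sqrt L/\varepsilon$. Its margin is asymptotically $t/\omega$. For bounded $t$ it therefore guesses at random, whereas (4) stays below $1/2$ when $t$ is bounded away from zero.

**Remark 2.** Some restriction on how small $\delta$ can be is necessary in (b). For $\delta=0$ we show that
$$\mathbf W_{\rm cen}\ge\Phi(-\sqrt{2\varepsilon t})-o(1),$$
which exceeds (4) for fixed $t>2\varepsilon/c(\varepsilon)^2$.

**Remark 3.** Suppose neighbouring datasets are defined by replacing a record. Then the lower bound holds with $\kappa(\varepsilon)$ in place of $c(\varepsilon)$, and the upper bound holds with $c(\varepsilon/2)$. At $\varepsilon=1$ these constants are about $0.397$ and $0.396$.

### 3.2 Impact of High Dimension Under Local DP

**Theorem 7.** *Suppose $r^2=o(p)$, and either $\delta p\to0$ or $\delta n\to\infty$. Then*
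$$\mathbf W_{\rm loc}=\Phi\left(-\frac{r^2}{\sqrt{r^2+\dfrac{p^2}{n(\kappa^2+\delta p)}}}\right)+o(1).\tag{5}$$
*A one-round protocol with a linear classifier attains this error. The lower bound holds for all $r$ and $\delta$.*

**Remark 4.** The theorem covers $\delta=0$ and every fixed $\delta>0$, at any ratio $p/n$. For $\delta=0$ and $r\ge1$, the critical dimension is of order $(nr^4)^{1/2}$.

For comparison, suppose noise of deterministic variance $\omega^2$ is added to each record. Lemma 9(b) applies with $J=np/(1+\omega^2)$. It shows that every classifier has worst-case error at least
$$\Phi\left(-\frac{r^2}{\sqrt{r^2+p(1+\omega^2)/n}}\right)-o(1).$$
In [1], $\omega$ is calibrated to the $\ell_1$ norm of a record, which is at least of order $p$. Noise of that size forces random guessing as soon as $p\gg(nr^4)^{1/3}$. Thus part of the degradation described in [1] comes from the choice of mechanism.

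### 3.3 DP Covariance Completion Algorithm

Let $v$ be a unit vector, and let $\xi$ have density $f_\varepsilon\phi$. If $\Sigma\succeq vv^\top$, the law of
$$\xi v+\mathcal N(0,\Sigma-vv^\top)$$
is within a factor $e^{\pm\varepsilon}$ of $\mathcal N(0,\Sigma)$, yet its mean is $c(\varepsilon)v$. Nearly orthogonal records can all use the same Gaussian noise in this way. To obtain privacy on arbitrary datasets, we enforce near-orthogonality with a filter of sensitivity exactly one.

Fix $0<\eta<\min(1,\varepsilon/2)$. The assumptions of Theorem 6(b) allow us to choose $\sigma$ such that
$$\sigma n\to\infty,\qquad \sigma^2p/\log n\to\infty,\qquad \sigma L\sqrt n\to0.\tag{6}$$
Put $\Delta=\sigma\sqrt{2n}+2\sqrt\sigma$. Since $\sigma L^2=(\sigma L\sqrt n)(L/\sqrt n)\to0$, we have $L\Delta\to0$.

For a list $S$ of unit vectors $v_j$ with average $\bar v$, define
$$K_S=\sum_{j\in S}(v_j-\bar v)(v_j-\bar v)^\top,\qquad a(S)=\max\{1,\|K_S\|^{1/2}\},$$
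$$d(S)=\left(\min\left\{|S|-\frac n2,\ \ 2n-|S|,\ \ \frac{\sqrt{1+\eta}-a(S)}{\Delta}\right\}\right)_+.$$
Here $n$ is a public parameter, and the input may have any size.

**Algorithm 1 (Covariance completion).**

1. Set $v_i=y_ix_i/\|x_i\|$, using a fixed unit vector if $x_i=0$. Say that two records $i,j$ *conflict* if $|\langle v_i,v_j\rangle|>\sigma$.
2. Start with $S=\emptyset$ and scan the records in order. If the current record conflicts with no member of $S$, add it. Otherwise discard it, and delete the earliest member of $S$ that conflicts with it.
3. Draw a Laplace variable $\Lambda$ of scale $1/\eta$. If $d(S)=0$ or $d(S)+\Lambda\le2L/\eta$, output $\perp$, which stands for a constant classifier.
4. Otherwise, independently draw $\xi_j$ with density $f_{\varepsilon-2\eta}\phi$ for $j\in S$, and $G\sim\mathcal N(0,(1+2\eta)I_p-K_S)$.
5. Output $u=\sum_{j\in S}\xi_jv_j+G$ and the classifier $\operatorname{sign}\langle u,x\rangle$.

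**Theorem 8.** *Under the assumptions of Theorem 6(b), Algorithm 1 is $(\varepsilon,\delta)$-DP for all large $n$. If $t$ is bounded, then along any sequence $\theta\in\Theta_r$ it outputs a vector $u$ with probability tending to one, and*
$$\frac{\langle u,\theta\rangle}{\|u\|}=\frac{c(\varepsilon-2\eta)}{\sqrt{1+2\eta}}\cdot\frac{n\|\theta\|^2}{p}+o_P(1).$$

## 4. Conclusions

We have replaced an upper bound for one private classifier by the exact asymptotic minimax error, in both the central and the local model. The formulas locate the dimension at which private classification becomes random guessing, and they give the whole transition curve.

Our upper bounds assume that the midpoint and covariance of the classes are known. The central constant remains open when $p/n$ is bounded or grows very slowly, and a small gap remains for replacement neighbours.

## A. Appendix

### A.1 A Lower Bound for Arbitrary Classifiers

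For all lower bounds we draw $\theta$ from $\pi=\mathcal N(0,s^2I_p)$, where
$$R^2:=ps^2=r^2(1+p^{-1/4}).$$
Since $\pi(\Theta_r)\to1$, the minimax error is at least the optimal average error minus $o(1)$. We also use that $\Phi(-x(1+o(1)))=\Phi(-x)+o(1)$ uniformly in $x$.

Write $d_1,d_2$ for the Wasserstein distances, $\mathsf h$ for differential entropy, and $F(\nu)=\int\|\nabla\log\nu\|^2d\nu$. We need three published facts.

- **Covariance representation [20].** For smooth Lipschitz $g,\ell$ and independent $\theta,\tilde\theta\sim\pi$,
$$\operatorname{Cov}_\pi(g,\ell)=s^2\int_0^1\mathbb E\big\langle\nabla g(b\theta+\sqrt{1-b^2}\,\tilde\theta),\nabla\ell(\theta)\big\rangle\,db.$$
- **Displacement concavity [21].** If $(\vartheta,\vartheta')$ is the $d_2$-optimal coupling of two densities with finite second moments, then $\mathsf h((\vartheta+\vartheta')/2)\ge(\mathsf h(\vartheta)+\mathsf h(\vartheta'))/2$.
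- **Stam's inequality and the maximum entropy bound [22].** For a density $\nu$ on $\mathbb R^p$ with finite second moment,
$$\frac{p^2}{F(\nu)}\le\frac{p\,e^{2\mathsf h(\nu)/p}}{2\pi e}\le\int\|z\|^2d\nu.$$

**Lemma 9.** *Let $O$ be conditionally independent of $\theta$ given $w=(w_1,\dots,w_n)$, and put $\Psi=\mathbb E[\sum_iZ_i\mid\theta,O]$. The average error of any classifier computed from $O$ is at least each of the following:*

*(a) $\mathbb E\,\Phi\big(-s^2\,\mathbb E[\|\Psi\|\mid O]\big)$;*

*(b) $\Phi\big(-R^2/\sqrt{R^2+p^2/J}\big)$, whenever $\mathbb E\|\Psi\|^2\le J$.*

*Proof.* Let $\nu$ and $\nu^-$ be the laws of $\theta$ and $-\theta$ given $O$, and let $(\vartheta,\vartheta')$ be any coupling of them. Given $O$, the error of the classifier is the average, over this coupling, of its error in testing $\mathcal N(\vartheta,I_p)$ against $\mathcal N(\vartheta',I_p)$. That testing error is at least $\Phi(-\|\vartheta-\vartheta'\|/2)$. Since $x\mapsto\Phi(-x)$ is convex on $[0,\infty)$,
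$$\text{average error}\ \ge\ \mathbb E\,\Phi\big(-\tfrac12d_1(\nu,\nu^-)\big).\tag{7}$$

The posterior given $w$ is Gaussian with a fixed covariance. Its density $\ell_w$ with respect to $\pi$ is Lipschitz and satisfies $\nabla\ell_w(\theta)=\ell_w(\theta)\sum_i(w_i-\theta)$. Thus $\nu$ is a Gaussian location mixture, with density $\ell=\mathbb E[\ell_w\mid O]$ with respect to $\pi$. Differentiating the mixture and using Bayes' formula gives $\nabla\ell=\ell\,\Psi$.

(a) Apply the covariance representation to $\ell_w$ and average given $O$. For smooth 1-Lipschitz $g$, this gives
$$\int g\,d\nu-\int g\,d\pi\le s^2\int\|\nabla\ell\|\,d\pi=s^2\,\mathbb E[\|\Psi\|\mid O].$$
By Kantorovich duality, the right side bounds $d_1(\nu,\pi)$. Since $\pi$ is symmetric, $d_1(\nu,\nu^-)\le2d_1(\nu,\pi)$. Now use (7).

(b) Take the $d_2$-optimal coupling and put $\zeta=(\vartheta+\vartheta')/2$. Since $\mathsf h(\nu^-)=\mathsf h(\nu)$, displacement concavity gives $\mathsf h(\zeta)\ge\mathsf h(\nu)$. The third fact then gives $\mathbb E[\|\zeta\|^2\mid O]\ge p^2/F(\nu)$. (Stam's inequality is used here as in Efroimovich's entropic form of the van Trees inequality.) By the parallelogram law,
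$$\tfrac14d_2(\nu,\nu^-)^2\le\mathbb E[\|\theta\|^2\mid O]-\frac{p^2}{F(\nu)}.$$
Because $\mathbb E[\Psi\mid\theta]=0$, we have $\mathbb EF(\nu)=\mathbb E\|\Psi-\theta/s^2\|^2\le J+p^2/R^2$. Jensen's inequality gives
$$\tfrac14\mathbb E\,d_2(\nu,\nu^-)^2\le R^2-\frac{p^2}{J+p^2/R^2}=\frac{R^4}{R^2+p^2/J}.$$
Conclude from (7), using $d_1\le d_2$ and Jensen's inequality again. ∎

### A.2 Proof of Theorem 6(a)

Let $O\sim\mathcal M(D)$, and let $D_{-i}$ be $D$ without record $i$. Taking densities with respect to the sum of the two laws, let $A_i$ be the set where the density of $\mathcal M(D)$ exceeds $2e^\varepsilon$ times that of $\mathcal M(D_{-i})$. By (2),
$$P(O\in A_i\mid D)\le\tfrac12P(O\in A_i\mid D)+\delta.$$
Hence $B=\mathbf 1\{O\notin\bigcup_iA_i\}$ satisfies $P(B=0)\le2n\delta$.

The labels are independent of $(\theta,w)$, so Lemma 9 applies to the enlarged output $(O,B)$. Let $\Psi$ be the corresponding vector. Part (a) of the lemma and convexity give
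$$\text{average error}\ \ge\ \Phi\big(-s^2\,\mathbb E[B\|\Psi\|]\big)-2n\delta.\tag{8}$$
Let $\mathbf e(\theta,O)$ be a unit vector in the direction of the value of $\Psi$ at $(\theta,O,B=1)$. With $T_i=\langle\mathbf e(\theta,O),Z_i\rangle$, we have
$$\mathbb E[B\|\Psi\|]=\sum_i\mathbb E[BT_i].$$

Fix $i$ and put $\lambda(A)=P(T_i\in A,\,B=1)$. If $O$ were drawn from $\mathcal M(D_{-i})$, then $Z_i$ would be independent of $(\theta,O)$, and $T_i$ would be standard normal. The definition of $B$ and (2) therefore give
$$\lambda(A)\le2e^\varepsilon\gamma(A),\qquad e^{-\varepsilon}\gamma(A)-\delta-2n\delta\le\lambda(A)\le e^\varepsilon\gamma(A)+\delta.$$
Let $f=d\lambda/d\gamma$, and let $\bar f$ be $f$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. These inequalities imply $|f-\bar f|\le e^\varepsilon$ and $\int|f-\bar f|\,d\gamma\le4n\delta$.

We have $(z-\tau)\bar f(z)\le(z-\tau)f_\varepsilon(z)$ for every $z$. Using $\tau>0$, $\int f\,d\gamma\le1$ and Cauchy–Schwarz,
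$$\begin{aligned}\mathbb E[BT_i]&\le\tau+\int(z-\tau)f\,d\gamma\\&\le\tau+\int(z-\tau)f_\varepsilon\,d\gamma+\sqrt{4e^\varepsilon(1+\tau^2)n\delta}\\&=c(\varepsilon)+O(\sqrt{n\delta}).\end{aligned}$$
Substitute this into (8), and use $ns^2=t(1+o(1))$. ∎

### A.3 Proof of Theorem 8

**Step 1: the filter has sensitivity one.** Run the filter on two neighbouring datasets. The lists agree until the extra record is read. That record is either added or deletes one member, so afterwards one list is the other plus one element.

This property persists. Suppose the lists are $S$ and $S\cup\{k\}$ when record $j$ arrives.

- If $j$ has no conflict in the larger list, both lists gain $j$.
- If its earliest conflict in the larger list is not $k$, both lists lose that same member.
- If its earliest conflict is $k$, the larger list becomes $S$. The smaller list either gains $j$ or loses one member.

So the final lists are, in some order, $S$ and $S'=S\cup\{v\}$. By construction, no two members of $S'$ conflict.

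**Step 2: $|d(S)-d(S')|\le1$.** We may assume that one of the two values is positive. Then $N=|S|$ lies in $[n/3,2n]$ for large $n$. The update formula for a scatter matrix gives
$$K_{S'}=K_S+\tilde v\tilde v^\top,\qquad\tilde v=\sqrt{\tfrac N{N+1}}\,(v-\bar v).$$
Since $\|\bar v\|^2\le1/N+\sigma$ and $\sigma n\to\infty$, for large $n$ we have
$$\|\tilde v-v\|\le\|\bar v\|+1/N\le2\sqrt\sigma.\tag{9}$$

Let $V$ have rows $v_j^\top$ for $j\in S$, and let $\Pi=I_N-\mathbf 1\mathbf 1^\top/N$. Then $K_S=(\Pi V)^\top\Pi V$. Append the row $v^\top$ to $\Pi V$. The Gram matrix of the resulting rows has diagonal blocks of norms $\|K_S\|$ and $1$. Its off-diagonal block has norm $\|\Pi Vv\|\le\sigma\sqrt{2n}$. Together with (9), this gives
$$a(S)\le a(S')\le\sqrt{a(S)^2+\sigma\sqrt{2n}}+2\sqrt\sigma\le a(S)+\Delta.$$
Each of the three terms defining $d$ therefore changes by at most one.

**Step 3: privacy.** Suppose first that one of $d(S),d(S')$ is zero. That run always outputs $\perp$. By Step 2, the other run outputs a vector with probability at most $\frac12e^{\eta-2L}\le\delta$. So (2) holds.

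Now suppose both values are positive. The two acceptance probabilities are within a factor $e^\eta$ of each other, and so are the two rejection probabilities. Put $\Sigma_S=(1+2\eta)I_p-K_S$. Both $\Sigma_S$ and $\Sigma_{S'}$ are at least $\eta I_p$.

On acceptance, both outputs contain the independent summand $\sum_{j\in S}\xi_jv_j$. By post-processing, it suffices to compare
$$\xi v+\mathcal N(0,\Sigma_{S'})\qquad\text{with}\qquad\mathcal N(0,\Sigma_S).$$
Replacing $\xi$ by a standard normal variable changes every probability by a factor within $e^{\pm(\varepsilon-2\eta)}$. It turns the first law into
$$\mathcal N(0,\ \Sigma_S+vv^\top-\tilde v\tilde v^\top).$$

By (9), $vv^\top-\tilde v\tilde v^\top$ has norm at most $3\Delta$, and its rank is at most two. After a linear change of variables, the two Gaussian laws have covariances $I_p$ and $\operatorname{diag}(1+b_1,1+b_2,1,\dots,1)$, where $|b_k|\le b:=3\Delta/\eta\le1/2$.

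Their log density ratio at $z$ is at most $b(2+z_1^2+z_2^2)$ in absolute value. Under either law, $P(z_1^2+z_2^2>x)\le e^{-x/3}$. So the absolute log ratio exceeds $\eta$ with probability at most
$$\exp\big(-(\eta/b-2)/3\big)\le\delta^2,$$
where the inequality holds for large $n$ because $L\Delta\to0$.

Combining the test and the two comparisons gives (2) in both directions. The exponent is $\eta+(\varepsilon-2\eta)+\eta=\varepsilon$, and the additive term is at most $e^\varepsilon\delta^2\le\delta$.

**Step 4: Gaussian data pass the test.** Let $\rho=\|\theta\|$. Since $t$ is bounded, $\rho^2=O(p/n)$. Gaussian and Bernstein tail bounds, with a union bound, give
$$\max_i|\langle\theta,Z_i\rangle|=O_P(\rho\sqrt{\log n}),\qquad\max_{i,j}\big|\langle Z_i,Z_j\rangle-p\mathbf 1_{i=j}\big|=O_P(\sqrt{p\log n}).$$
Hence $\max_i\big|\|w_i\|/\sqrt p-1\big|=o_P(1)$. By (6),
$$\max_{i\ne j}|\langle v_i,v_j\rangle|=O_P\big(1/n+\sqrt{\log n/p}\big)=o_P(\sigma).$$
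So the filter keeps all $n$ records with probability tending to one.

Let $\mathbf Z$ have rows $Z_i^\top$, and put $\mathbf X=\mathbf 1\theta^\top+\mathbf Z$. The standard bound $\|\mathbf Z\|\le\sqrt p+\sqrt n+O_P(1)$ gives $\|\mathbf X\|=O_P(\sqrt p)$. The rows of $V$ are those of $\mathbf X/\sqrt p$, multiplied by factors that tend to one uniformly. Thus $\|V-\mathbf X/\sqrt p\|=o_P(1)$.

Since $\Pi\mathbf X=\Pi\mathbf Z$, we get $a(S)=1+o_P(1)$. With probability tending to one,
$$d(S)\ge\min\{n/2,\ \eta/(4\Delta)\}\gg L,$$
and the test accepts.

**Step 5: the margin.** The eigenvalues of $\Sigma_S$ lie in $[\eta,1+2\eta]$, and at least $p-n$ of them equal $1+2\eta$. Also $\|V^\top\xi\|=O_P(\sqrt n)$. Therefore
$$\|u\|=\sqrt{(1+2\eta)p}\,(1+o_P(1)).$$
Next, $\langle G,\theta\rangle=O_P(\rho)=o_P(\sqrt p)$. By the law of large numbers and Markov's inequality,
$$\frac{\langle V^\top\xi,\theta\rangle}{\sqrt p}=\sum_i\xi_i\,\frac{\rho^2+\langle Z_i,\theta\rangle}{\sqrt p\,\|w_i\|}=\frac{n\rho^2}{p}\big(c(\varepsilon-2\eta)+o_P(1)\big)+O_P\Big(\frac{n\rho}p\Big).$$
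Finally, $n\rho/p=O(\sqrt{n/p})\to0$, which proves the formula for the margin. ∎

### A.4 Proof of Theorem 6(b)

Fix $\eta$ and $t_0>0$. If $t\le t_0$, run Algorithm 1.

If $t>t_0$, first add independent $\mathcal N(0,(t/t_0-1)I_p)$ noise to each record. This preserves privacy, because neighbouring datasets can be coupled to remain neighbours. The algorithm is scale invariant, so it now sees the model with parameter $\theta\sqrt{t_0/t}$. The margin for $\theta$ is $\sqrt{t/t_0}$ times the margin for that parameter.

In both cases, Theorem 8 gives
$$\mathbf W_{\rm cen}\le\Phi\left(-\frac{c(\varepsilon-2\eta)}{\sqrt{1+2\eta}}\,\min(t,t_0)\right)+o(1).$$
As $\eta\to0$ and $t_0\to\infty$, the main term tends to $\Phi(-c(\varepsilon)t)$ uniformly in $t$. Take these limits slowly enough, and combine with part (a). ∎

### A.5 Proof of Theorem 7

Put $J_1=\kappa^2+\delta p$. For $f\ge0$, define
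$$H(f)=\iint\big(f(z)-e^\varepsilon f(z')\big)_+\,d\gamma(z)\,d\gamma(z').$$

**Lemma 10.** *In any dimension, if $0\le f\le2e^\varepsilon$ and $\int f\,d\gamma\le1$, then $\|\int zf\,d\gamma\|\le\kappa+C\sqrt{H(f)}$.*

*Proof.* For a unit vector $\mathbf e$, let $g_+$ and $g_-$ be the positive and negative parts of $\langle\mathbf e,z\rangle-\kappa$. By (3), $\int g_-\,d\gamma=e^\varepsilon\int g_+\,d\gamma$. Hence
$$\int g_-\,d\gamma\cdot\int(g_+-g_-)f\,d\gamma=\iint g_+(z)g_-(z')\big(f(z)-e^\varepsilon f(z')\big)\,d\gamma(z)\,d\gamma(z').$$
By Cauchy–Schwarz, the right side is at most $\|g_+\|_{L^2}\|g_-\|_{L^2}\sqrt{2e^\varepsilon H(f)}$. Divide by $\int g_-\,d\gamma$ and add $\kappa\int f\,d\gamma\le\kappa$. ∎

**Lemma 11.** *Let $Z\sim\mathcal N(0,I_p)$ and $O\sim Q_Z$, where $Q_z(A)\le e^\varepsilon Q_{z'}(A)+\delta$ for all $z,z',A$. Then*
$$\mathbb E\big\|\mathbb E[Z\mid O]\big\|^2\le J_1(1+C/\sqrt p).$$

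*Proof.* Let $Q$ be the law of $O$. Let $q_z$ be the density of the part of $Q_z$ that is absolutely continuous with respect to $Q$, and put $f_o(z)=\min\{q_z(o),e^\varepsilon\}$.

Averaging the hypothesis over $z'$ gives $Q_z(A)\le e^\varepsilon Q(A)+\delta$. So the remainder $Q_z(do)-f_o(z)Q(do)$ has mass at most $\delta$. Let $E$ be the event that $O$ is drawn from this remainder. Then $P(E\mid Z)\le\delta$.

The hypothesis also gives $\int(q_z-e^\varepsilon q_{z'})_+\,dQ\le\delta$. Clipping both densities at $e^\varepsilon$ does not increase the integrand, so $\mathbb EH(f_O)\le\delta$.

Write $\mathbb E[Z\mid O]=m+m'$, where
$$m=\mathbb E[Z\mathbf 1_{E^c}\mid O]=\int zf_O\,d\gamma,\qquad m'=\mathbb E[Z\mathbf 1_E\mid O].$$
We have $\|m\|\le e^\varepsilon$ and $\int f_O\,d\gamma=P(E^c\mid O)\le1$. Lemma 10 gives $\mathbb E\|m\|^2\le\kappa^2+C\sqrt\delta$. Jensen's inequality gives $\mathbb E\|m'\|\le\delta\sqrt p$ and $\mathbb E\|m'\|^2\le\delta p$. Therefore
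$$\mathbb E\|m+m'\|^2\le J_1+C(\sqrt\delta+\delta\sqrt p).$$
Both $\sqrt\delta$ and $\delta\sqrt p$ are at most $(1+\delta p)/\sqrt p$, which proves the lemma. ∎

**Lower bound.** Let $O$ be the transcript and $m_i=\mathbb E[Z_i\mid\theta,O]$. Fix $\theta$, and average over the labels and the other records. The resulting channel from $Z_i$ to $O$ satisfies the hypothesis of Lemma 11.

Given $\theta$ and the transcript, the users' pairs of record and coins are independent. This follows by induction on the rounds, since each message conditions on a function of only one user's pair. Hence, for $i\ne j$,
$$\mathbb E\langle m_i,m_j\rangle=\mathbb E\langle Z_i,Z_j\rangle=0.$$
It follows that $\mathbb E\|\Psi\|^2\le nJ_1(1+C/\sqrt p)$. Lemma 9(b) now gives the lower bound in (5).

**Upper bound.** If $\delta p\to0$, we may set $\delta=0$, which changes (5) by $o(1)$. So assume $\delta=0$ or $\delta n\to\infty$. In both cases,
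$$\frac{\delta p^2}{nJ_1^2}\to0.\tag{10}$$

Each user forms $v=w/\|w\|$. With probability $\delta$, the user sends $U=pv$. Otherwise the user sends $U=\kappa Y$, where the density of $Y$ with respect to $\gamma$ is proportional to
$$1+(e^\varepsilon-1)\mathbf 1\{\langle\,\cdot\,,v\rangle>\kappa\}.$$
The second branch is PrivUnitG [14], up to scaling. Its normalizing constant does not depend on $v$, so the protocol is $(\varepsilon,\delta)$-locally private. By (3), $\mathbb E[Y\mid v]=\kappa v$. Thus
$$\mathbb E[U\mid v]=\big((1-\delta)\kappa^2+\delta p\big)v=J_1(1+o(1))\,v.$$
We classify with $u=\sum_iU_i$.

Fix a sequence $\theta\in\Theta_r$, and put $\rho=\|\theta\|$ and $\mathbf e=\theta/\rho$. We can write
$$\langle v,\mathbf e\rangle=g(\rho+T),\qquad g(x)=\frac{x}{\sqrt{x^2+X}},$$
where $T\sim\mathcal N(0,1)$ and $X\sim\chi^2_{p-1}$ are independent. Uniformly for $0\le x\le\rho=o(\sqrt p)$, the variable $\sqrt p\,g'(x+T)$ tends to $1$ in probability. It is dominated by $\sqrt{p/X}$, which is bounded in $L^2$. Since $\mathbb Eg(T)=0$, integration over $x$ and rotational symmetry give
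$$\mathbb Ev=(1+o(1))\,\theta/\sqrt p.$$
The same symmetry, with $\mathbb E[1/X]=1/(p-3)$, gives $\|\mathbb Evv^\top\|\le(1+\rho^2)/(p-3)$.

The density of $Y$ with respect to $\gamma$ is at most $e^\varepsilon$, and the part of $Y$ orthogonal to $v$ is standard Gaussian. So $M=\mathbb EUU^\top$ satisfies
$$\operatorname{tr}M=J_1p(1+o(1)),\qquad\|M\|\le C(J_1+\delta p\rho^2)=o(J_1p),$$
and $\mathbb E\|U\|^4\le C(p^2+\delta p^4)$.

Write $u=\beta\mathbf e+\tilde u$, where $\mathbb E\tilde u=0$ and $\beta=(1+o(1))nJ_1\rho/\sqrt p$. Put $\Upsilon=nJ_1p$. Since $\|\mathbb EU\|^2\le\|M\|$, we have $\mathbb E\|\tilde u\|^2=\Upsilon(1+o(1))$. Independence and (10) give
$$\operatorname{Var}\|\tilde u\|^2\le Cn\,\mathbb E\|U\|^4+2n^2\|M\|\operatorname{tr}M=o(\Upsilon^2),$$
$$\mathbb E\langle\tilde u,\mathbf e\rangle^2\le n\|M\|=o(\Upsilon),$$
$$\mathbb E\langle\tilde u,\theta\rangle^2\le Cn\rho^2(J_1+\delta p\rho^2)=o(\Upsilon)+o(\beta^2\rho^2).$$
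Thus $\|u\|^2=(\beta^2+\Upsilon)(1+o_P(1))$, and the margin equals
$$\frac{\beta\rho}{\sqrt{\beta^2+\Upsilon}}(1+o_P(1))+o_P(1)=\frac{\rho^2}{\sqrt{\rho^2+p^2/(nJ_1)}}(1+o_P(1))+o_P(1).$$
The main term increases with $\rho$, and $\rho\ge r$. This proves (5). ∎

### A.6 Proofs of Remarks 2 and 3

**Remark 2.** If $\delta=0$, deleting all $n$ records shows that the law of $\mathcal M(D)$ is at most $e^{n\varepsilon}$ times that of $\mathcal M(\emptyset)$. So the mutual information $\mathbb E\,\mathrm{KL}(\nu\|\pi)$ between $\theta$ and $O$ is at most $n\varepsilon$. Talagrand's inequality [23] states that $d_2(\nu,\pi)^2\le2s^2\,\mathrm{KL}(\nu\|\pi)$. Hence
$$\tfrac12\mathbb E\,d_1(\nu,\nu^-)\le\mathbb E\,d_2(\nu,\pi)\le\sqrt{2\varepsilon ns^2},$$
and (7) gives the claim.

**Remark 3.** For the upper bound, use the algorithm with parameters $\varepsilon/2$ and $\delta/(1+e^{\varepsilon/2})$. A replacement is a deletion followed by an insertion, so (2) holds for replacements.

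For the lower bound, repeat A.2, but let $D_{-i}$ be $D$ with record $i$ replaced by a fixed record. The bounds (8), $P(B=0)\le2n\delta$ and $f\le2e^\varepsilon$ are unchanged.

Draw a fresh record with noise $Z_i'$, and put $T_i'=\langle\mathbf e(\theta,O),Z_i'\rangle$. This variable is standard normal and independent of $(T_i,B)$. Exchanging record $i$ with the fresh record and applying privacy gives
$$P((T_i,T_i')\in A)\le e^\varepsilon P((T_i',T_i)\in A)+\delta.$$
Restricting both sides to $B=1$ costs at most $2e^\varepsilon n\delta$, so $H(f)\le\delta+2e^\varepsilon n\delta$. Lemma 10 gives $\mathbb E[BT_i]\le\kappa+o(1)$, and (8) completes the proof. ∎
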